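# Symmetry in place of semi-compactness in multiple-set split feasibility problems for total asymptotically strict pseudocontractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an averaged form of the cyclic algorithm of Yang, Chang, Cho and Kim for a consistent multiple-set split feasibility problem. The mappings are continuous total asymptotically strict pseudocontractions on whole Hilbert spaces, with summable asymptotic defects. Weak convergence is proved without their Lipschitz and growth hypotheses. If the step sizes are constant up to a square-summable deviation, the differences between two iterative sequences and their weak limits have asymptotically nonnegative inner product. For such step sizes, a problem with a compact symmetry group needs semi-compactness only on the set of points fixed by the group. In particular, convergence is strong from every initial point if that set is finite-dimensional. Semi-compact mappings and odd mappings correspond to the groups $\{I\}$ and $\{I,-I\}$.

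**AMS Subject Classification:** 47J25; 47H09; 47J05.

**Keywords:** multiple-set split feasibility problem, total asymptotically strict pseudocontraction, strong convergence, compact group, semi-compactness

## 1. Introduction and preliminaries

The letters $H,H_1,H_2$ stand for real Hilbert spaces. We write $\to$ for strong convergence, $\rightharpoonup$ for weak convergence, and $F(R)$ for the set of fixed points of $R$.

Goebel and Kirk [1] introduced asymptotically nonexpansive mappings, and Alber et al. [2] added nonlinear and additive error terms to their definition. The strict pseudocontractions of Browder and Petryshyn [3] also have an asymptotic version [4]. Yang et al. [5] brought these classes together.

**Definition 1.1.** Let $\theta<1$, let $\mu_l,\xi_l\ge0$ tend to zero, and let $\phi:[0,\infty)\to[0,\infty)$ be continuous and strictly increasing with $\phi(0)=0$. A mapping $R:H\to H$ is a *$(\theta,\{\mu_l\},\{\xi_l\},\phi)$-total asymptotically strict pseudocontraction* if, with $D_l=I-R^l$,
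$$\|R^lx-R^ly\|^2\le\|x-y\|^2+\theta\|D_lx-D_ly\|^2+\mu_l\phi(\|x-y\|)+\xi_l \tag{1.1}$$
for all $x,y\in H$ and $l\ge1$.

Unlike [5], we allow $\theta<0$. Metric projections then qualify with $\theta=-1$ and $\mu_l=\xi_l=0$.

The split feasibility problem originates with Censor and Elfving [6]. Given a bounded linear operator $A:H_1\to H_2$ and mappings $S_i:H_1\to H_1$ and $T_i:H_2\to H_2$, its multiple-set form asks for a point of
$$\Gamma=\Big\{x\in\bigcap_{i=1}^NF(S_i):\ Ax\in\bigcap_{i=1}^NF(T_i)\Big\}. \tag{1.2}$$

Theorem 2.1 of [5] concerns the iteration
$$u_n=x_n+\gamma A^*(T_{i(n)}^n-I)Ax_n,\qquad x_{n+1}=(1-\alpha_n)u_n+\alpha_nS_{i(n)}^nu_n, \tag{1.3}$$
where $i(n)\in\{1,\dots,N\}$ is congruent to $n$ modulo $N$. It assumes uniformly Lipschitzian mappings, summability of $\mu_l$ and $\xi_l$, and at most quadratic growth of $\phi$. It asserts weak convergence to a solution, and strong convergence if some $S_j$ is semi-compact. Related results appear in [7–9].

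**Remark 1.2.** That statement needs two corrections. Take $H_1=H_2=\mathbb R$, $N=2$ and $A=T_1=T_2=I$.

If $S_1=I$ and $S_2=-I$, then $\Gamma=\{0\}$, but (1.3) is stationary because it uses only even powers of $S_2$. We therefore average consecutive powers.

If $S_1x=|x|$, $S_2x=-|x|$, $x_1=-1$ and $\frac12<\alpha_n<1$, then $x_{n+1}=(1-2\alpha_n)x_n$. This sequence does not converge when $\sum(1-\alpha_n)<\infty$. We therefore keep $\alpha_n$ away from its upper bound.

Strong convergence can fail even for two metric projections, by Hundal's example [10]. It can be enforced by adding an anchor or a hybrid projection step; see, for example, [11]. For iterations without such a step, a classical substitute for compactness is oddness. Baillon, Bruck and Reich [12] proved that the iterates of an odd averaged mapping converge strongly. Their argument uses the same mapping at every step. Even with just the relaxation parameter varying, the recent paper [13] treats linear mappings and raises the odd case as a question.

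This article replaces the symmetry $-I$ by an arbitrary compact group, which may also permute the mappings. It does so for a cyclic iteration whose operators change as the exponents grow. The resulting theorem contains both the semi-compactness and the oddness criteria. Its main ingredient is a correlation inequality that requires no symmetry.

Averaging powers inside an iteration goes back at least to Shimizu and Takahashi [14]. The use of shifted inner products comes from [12], and our comparison along diagonals is in the spirit of Kobayashi [15]. Lemma 1.7 makes these ideas applicable when the exponents grow.

**Definition 1.3.** A mapping $R$ is *semi-compact on* $E\subset H$ if every bounded sequence with $v_n-Rv_n\to0$ and $\operatorname{dist}(v_n,E)\to0$ has a strongly convergent subsequence. For $E=H$ this is ordinary semi-compactness.

For the rest of this section, $R$ satisfies (1.1). Put
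$$\varepsilon_l=2\inf_{0<s\le1}\frac{\mu_l\phi(s)+\xi_l}{s^2}. \tag{1.4}$$
Then $\varepsilon_l\le2(\mu_l\phi(1)+\xi_l)\to0$. The letter $K$ denotes constants that may depend on the data and on a bound for the points involved, but not on exponents or iteration indices.

**Lemma 1.4.** For all $x,y\in H$ and $l\ge1$,
$$2\langle D_lx-D_ly,x-y\rangle\ge(1-\theta)\|D_lx-D_ly\|^2-\varepsilon_l(1+\|x-y\|^2), \tag{1.5}$$
$$\|R^lx-R^ly\|\le K(\|x-y\|+\sqrt{\varepsilon_l}). \tag{1.6}$$

*Proof.* Put $V=I-(1-\theta)D_l$ and suppose $d=\|x-y\|>0$. Inequality (1.1) is equivalent to
$$\|Vx-Vy\|^2\le d^2+(1-\theta)(\mu_l\phi(d)+\xi_l).$$
Fix $s\in(0,1]$ and divide $[x,y]$ into $r=\lceil d/s\rceil\le(1+d)/s$ equal segments. Applying the last inequality to each segment and using the triangle inequality gives
$$\|Vx-Vy\|^2\le d^2+(1-\theta)r^2(\mu_l\phi(s)+\xi_l).$$
Since $r^2\le2(1+d^2)/s^2$, taking the infimum over $s$ and expanding the left side proves (1.5). Solving the resulting quadratic inequality for $\|D_lx-D_ly\|$ gives (1.6). ∎

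The next statement is a version of the demiclosedness principles in [4, 5, 16]. Call a bounded sequence $\{v_n\}$ *almost fixed* for $R$ if
$$\lim_{b\to\infty}\limsup_{n\to\infty}\|D_bv_n\|=0.$$

**Proposition 1.5.** Let $R$ be continuous.

(a) If $\|D_bu\|\le\delta$ on a bounded set $X$, then $\|D_bv\|^2\le K(\delta+\delta^2+\varepsilon_b)$ on $\overline{\operatorname{conv}}\,X$.

(b) Every weak cluster point of an almost fixed sequence lies in $F(R)$.

(c) If $R$ is semi-compact on $E$, every almost fixed sequence in $E$ has a strongly convergent subsequence.

*Proof.* (a) Fix $v\in\overline{\operatorname{conv}}\,X$. By (1.5), for $u\in X$,
$$\tfrac{1-\theta}{2}\|D_bv\|^2\le2\langle D_bv,v-u\rangle+K(\delta+\delta^2+\varepsilon_b).$$
The right side is continuous and affine in $u$, so the inequality also holds at $u=v$.

(b) A weak cluster point $v$ belongs to the closed convex hull of every tail. By (a), $R^bv\to v$, and continuity gives $Rv=v$.

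(c) Choose increasing indices $n_b$ with $\|D_bv_{n_b}\|+\|D_{b+1}v_{n_b}\|\to0$. The points $w_b=R^bv_{n_b}$ satisfy $w_b-v_{n_b}\to0$ and $w_b-Rw_b\to0$. Now apply Definition 1.3. ∎

For a sequence $f$ of numbers or vectors, define the trapezoidal mean
$$M_kf=\frac1{4k}\sum_{l=k}^{3k-1}\big(f(l)+f(l+1)\big).$$
Its weights on $[k,3k]$ lie between $1/(4k)$ and $1/(2k)$. Let $R^{[k]}x$ be the mean $M_k$ of $l\mapsto R^lx$, and put $D^{[k]}=I-R^{[k]}$.

In the next two lemmas, assume $R0=0$ and $\sum\varepsilon_l<\infty$. Set
$$q_y(l)=\|D_ly\|^2+|\langle D_ly,y\rangle|+\varepsilon_l,\qquad Q_k(y)=M_kq_y,\qquad \eta_m=\sum_{l\ge m}\frac{\varepsilon_l}{l},$$
with $D_0=0$ and $q_y(0)=0$. Note that $M_k\varepsilon\le\frac32\eta_k$. Write $y_b=R^by$. By (1.6), these points are bounded when $y$ is bounded.

**Lemma 1.6.** For $y$ in a bounded set and $1\le b\le k$,
$$q_y(b)\le K(Q_k(y)+\varepsilon_b),\qquad Q_b(y)\le K(Q_k(y)+\eta_b). \tag{1.7}$$

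*Proof.* Let $k\le l\le2k$. By (1.6),
$$\|D_ly_b\|=\|R^by-R^by_l\|\le K(\|D_ly\|+\sqrt{\varepsilon_b}).$$
Moreover, $D_by=D_{b+l}y-D_ly_b$, so
$$\langle D_by,y\rangle=\langle D_{b+l}y,y\rangle-\langle D_ly_b,y_b\rangle-\langle D_ly_b,D_by\rangle.$$
By (1.5), $\langle D_ly_b,y_b\rangle\ge-K\varepsilon_l$ and $\langle D_by,y\rangle\ge-K\varepsilon_b$. Hence
$$q_y(b)\le K\big(q_y(l)+q_y(l+b)+\varepsilon_b\big).$$
Averaging over $l\in[k,2k]$ gives the first estimate.

For the second, apply the first to the terms of $Q_b(y)$ with index at most $k$. Other terms occur only if $b>k/3$, and their weights are then at most six times their weights in $Q_k(y)$. ∎

**Lemma 1.7.** If $m$ divides $k$, then for $x,y$ in a bounded set,
$$\frac1m\langle D^{[m]}x,y\rangle+\frac1k\langle D^{[k]}y,x\rangle\le\frac Km\big(Q_m(x)+Q_k(y)+\eta_m\big). \tag{1.8}$$

*Proof.* Apply (1.5) with exponent $j$ to $x$ and $y_b$:
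$$\langle D_jx,y_b\rangle+\langle D_jy_b,x\rangle\le\langle D_jx,x\rangle+\langle D_jy_b,y_b\rangle+K\varepsilon_j.$$
Substituting $y_b=y-D_by$ and $D_jy_b=D_{b+j}y-D_by$ gives
$$\langle D_jx,y\rangle+\langle D_{b+j}y-D_by,x\rangle\le K\big(q_x(j)+q_y(b)+q_y(b+j)\big). \tag{1.9}$$

Put $r=k/m$. For $l\in[k,3k]$, let $b_i=\lfloor il/r\rfloor$ and $j_i=b_i-b_{i-1}$. Summing (1.9) over the pairs $(b_{i-1},j_i)$, we obtain
$$\frac1r\sum_{i=1}^r\langle D_{j_i}x,y\rangle+\frac1r\langle D_ly,x\rangle\le\frac Kr\sum_{i=1}^r\big(q_x(j_i)+q_y(b_i)\big). \tag{1.10}$$
We now apply $M_k$ in the variable $l$.

Each $j_i$ equals $\lfloor l/r\rfloor$ or $\lceil l/r\rceil$, and their sum is $l$. Thus, for any sequence $f$ with piecewise linear interpolant $\widetilde f$, we have $r^{-1}\sum_if(j_i)=\widetilde f(l/r)$. The function $t\mapsto\widetilde f(t/r)$ is affine between consecutive integers. Its trapezoidal mean is therefore
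$$\frac1{2k}\int_k^{3k}\widetilde f(t/r)\,dt=\frac1{2m}\int_m^{3m}\widetilde f(t)\,dt=M_mf.$$
So the two averages over $j_i$ in (1.10) become $\langle D^{[m]}x,y\rangle$ and $Q_m(x)$.

For fixed $i\ge1$, the number $b_i$ ranges over $[im,3im]$ and takes each value at most $\lceil r/i\rceil\le2r/i$ times. By Lemma 1.6, the mean of $q_y(b_i)$ is at most
$$\frac1{im}\sum_{b=im}^{3im}q_y(b)\le4Q_{im}(y)\le K(Q_k(y)+\eta_m).$$
Dividing by $m$ completes the proof. ∎

## 2. Multiple-set split feasibility problem

We consider (1.2) under the following conditions.

1. The operator $A:H_1\to H_2$ is bounded and linear, and $\Gamma\ne\emptyset$.
2. The mappings $S_i:H_1\to H_1$ and $T_i:H_2\to H_2$ are continuous. They satisfy (1.1) with $\theta=\beta<1$ and $\theta=\kappa<1$, respectively, and with common $\mu_l,\xi_l,\phi$.
3. The numbers (1.4) satisfy $\sum\varepsilon_l<\infty$.
4. We have $\gamma>0$, $\gamma\|A\|^2<1-\kappa$, and $\delta\le\alpha_n\le1-\beta-\delta$ for some $\delta>0$.

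Condition 3 holds whenever $\sum(\mu_l+\xi_l)<\infty$, whatever the growth of $\phi$.

A *symmetry* of (1.2) is a pair of surjective affine isometries of $H_1$ and $H_2$, both denoted by $g$, such that $Ag=gA$ and $R\mapsto gRg^{-1}$ permutes each of the lists $(S_i)$ and $(T_i)$. We write $g_0$ for its linear part.

A *compact symmetry group* is a compact Hausdorff group $\mathcal G$ acting by symmetries, with $g\mapsto gx$ continuous for each $x$ in either space. Let
$$E=\{x\in H_1:gx=x\text{ for all }g\in\mathcal G\},\qquad Px=\int_{\mathcal G}gx\,dg,$$
where $dg$ is normalized Haar measure. Then $E$ is a nonempty closed affine subspace, and $P$ is the metric projection onto it.

**Theorem 2.1.** Assume conditions 1–4, and put $k_\nu=2^{\lfloor\log_2\nu\rfloor}$. For arbitrary $x_1\in H_1$, define
$$\begin{cases}u_n=x_n+\gamma A^*\big(T_{i(n)}^{[k]}-I\big)Ax_n,\\[2pt] x_{n+1}=(1-\alpha_n)u_n+\alpha_nS_{i(n)}^{[k]}u_n,\end{cases}\qquad k=k_{\lceil n/N\rceil}. \tag{2.1}$$

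**(I)** The sequence $\{x_n\}$ converges weakly to some $x^*\in\Gamma$, and $u_n-x_n\to0$.

**(II)** If some $S_j$ is semi-compact, then $x_n\to x^*$.

For the remaining conclusions, assume also that $\sum(\alpha_n-\alpha)^2<\infty$ for some $\alpha$.

**(III)** If $\{\tilde x_n\}$ is generated from any other initial point and has weak limit $\tilde x^*$, then
$$\liminf_{n\to\infty}\langle x_n-x^*,\tilde x_n-\tilde x^*\rangle\ge0.$$

**(IV)** Let $\mathcal G$ be a compact symmetry group. Then $x_n\to x^*$ if and only if $\{Px_n\}$ has a strongly convergent subsequence. In particular, convergence is strong for every $x_1\in H_1$ in each of these cases:

- (a) $E$ is finite-dimensional;
- (b) some $S_j$ is semi-compact on $E$;
- (c) $\mathcal G$ commutes with all $S_i,T_i$, and (2.1) converges strongly whenever it is restarted from a point of $E$ at an index $n\equiv1\pmod N$.

**(V)** If the problem has a symmetry whose linear part on $H_1$ is semi-compact, then $x_n\to x^*$ for every $x_1\in H_1$.

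### The proof of conclusion (I)

We treat a slightly larger class of sequences. The $\nu$th cycle of (2.1) consists of $2N$ operations
$$v\longmapsto v-\omega B^*D^{[k_\nu]}Bv, \tag{2.2}$$
one for each pair $c=(R,B)$ among $(T_i,A)$ and $(S_i,I)$. The weight $\omega$ is $\gamma$ or $\alpha_n$.

Call $\{z_\nu\}$ a *run* if $z_{\nu+1}$ is obtained from $z_\nu$ by these operations in any order, with weights as in condition 4 and with absolutely summable additive errors. Let $y_{c,\nu}$ be the point $Bv$ at which operation $c$ is evaluated. In particular, $z_\nu=x_{(\nu-1)N+1}$ is a run.

**(1) The basic estimates.** Fix $p\in\Gamma$, and translate the spaces by $p$ and $Ap$, so that all the mappings fix $0$. In (2.2), put $y=Bv$, $k=k_\nu$, and
$$a=2\langle D^{[k]}y,y\rangle+(M_k\varepsilon)(1+\|y\|^2).$$
By (1.5) and convexity,
$$a\ge(1-\theta)M_k\big(\|D_ly\|^2\big)\ge(1-\theta)\|D^{[k]}y\|^2.$$
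The exact image $v^+$ therefore satisfies
$$\|v^+\|^2\le\|v\|^2-\omega\Big(1-\frac{\omega\|B\|^2}{1-\theta}\Big)a+K\eta_k(1+\|v\|^2). \tag{2.3}$$
Here $K$ is independent of $v$, and the coefficient of $a$ is bounded away from zero. An error of norm $\zeta$ multiplies $1+\|v^+\|^2$ by at most $(1+\zeta)^2$. Also, $k_\nu>\nu/2$ gives
$$\sum_\nu\eta_{k_\nu}\le2\sum_l\varepsilon_l<\infty.$$

It follows from (2.3) that the run is bounded, $\|z_\nu-p\|$ converges, and the numbers $a$ are summable over all operations. Since $\langle D_ly,y\rangle\ge-K\varepsilon_l$, we have $Q_k(y)\le K(a+\eta_k)$.

Let $\zeta_\nu$ be the sum of the error norms in cycle $\nu$. We have shown that
$$e_\nu:=\sum_cQ_{k_\nu}(y_{c,\nu})+\eta_{k_\nu}+\zeta_\nu\quad\text{satisfies}\quad\sum_\nu e_\nu<\infty, \tag{2.4}$$
where each $Q$ is formed with the mapping belonging to $c$. All intermediate points of cycle $\nu$, including $z_{\nu+1}$, lie within $K\sqrt{e_\nu}$ of $z_\nu$.

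**(2) Every run converges weakly to a solution.** Fix $c=(R,B)$. By (1.6), (1.7) and (2.4),
$$\limsup_{\nu\to\infty}\|D_bBz_\nu\|^2\le K\varepsilon_b\qquad(b\ge1). \tag{2.5}$$
Thus $\{Bz_\nu\}$ is almost fixed for $R$. By Proposition 1.5(b), every weak cluster point of $\{z_\nu\}$ belongs to $\Gamma$. Since $\|z_\nu-p\|$ converges for every $p\in\Gamma$, Opial's lemma gives weak convergence. The displacements within a cycle tend to zero, so (I) follows.

### The proof of conclusion (II)

By (2.5) and Proposition 1.5(c), a subsequence of $\{z_\nu\}$ converges strongly, necessarily to $x^*$. Since $\|z_\nu-x^*\|$ converges, its limit is zero.

### The proof of conclusion (III)

Call a run *steady* if its weights are the constants $\gamma$ and $\alpha$. The run given by (2.1) can be regarded as steady. Indeed, replacing $\alpha_n$ by $\alpha$ creates errors of norm at most $|\alpha_n-\alpha|\sqrt{e_{\lceil n/N\rceil}}$, which are summable by the Cauchy–Schwarz inequality.

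We prove that any two steady runs, with weak limits $z^*$ and $\tilde z^*$, satisfy
$$\liminf_{\nu\to\infty}\langle z_\nu-z^*,\tilde z_\nu-\tilde z^*\rangle\ge0. \tag{2.6}$$
Keep the origin at a solution, and let $e_\nu$ be the sum of the quantities (2.4) for the two runs.

**(1) Comparison after a change of time.** Put $t_\nu=\sum_{j<\nu}k_j$. Let $z(t)$ and $\tilde z(t)$ be the piecewise linear curves with values $z_\nu$ and $\tilde z_\nu$ at $t_\nu$. On $[t_\nu,t_{\nu+1})$, put $m(t)=k_\nu$ and $e(t)=e_\nu$. Since $\nu/2<k_\nu\le\nu$,
$$K^{-1}\sqrt{1+t}\le m(t)\le K\sqrt{1+t},\qquad\int_{t_L}^\infty\frac{e(t)}{m(t)}\,dt=\sum_{\nu\ge L}e_\nu. \tag{2.7}$$

Fix $\tau\ge1$. Suppose that $s$ lies in the interior of the $\nu$th time interval and $s+\tau$ in the interior of the $\lambda$th. Then $m=k_\nu$ divides $k=k_\lambda$. Up to a term of size at most $K(e_\nu+e_\lambda)/m$, the derivative of $\langle z(s),\tilde z(s+\tau)\rangle$ is
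$$-\sum_c\omega_c\left[\frac1m\langle D_c^{[m]}y_{c,\nu},B_c\tilde z(s+\tau)\rangle+\frac1k\langle D_c^{[k]}\tilde y_{c,\lambda},B_cz(s)\rangle\right].$$
Replace $B_c\tilde z(s+\tau)$ by $\tilde y_{c,\lambda}$ and $B_cz(s)$ by $y_{c,\nu}$. This changes the expression by at most $K\sqrt{e_\nu e_\lambda}/m$. Lemma 1.7 now applies to each bracket and gives
$$\frac d{ds}\langle z(s),\tilde z(s+\tau)\rangle\ge-K\,\frac{e(s)+e(s+\tau)}{m(s)}\quad\text{a.e.}, \tag{2.8}$$
with $K$ independent of $\tau$.

Integrate from $t_L$ to $t_\nu$. For fixed $\tau$, we have $\tilde z(t_\nu+\tau)-\tilde z_\nu\to0$, because eventually $\tau<k_\nu$. Consequently,
$$\liminf_\nu\langle z_\nu,\tilde z_\nu\rangle\ge\langle z_L,\tilde z(t_L+\tau)\rangle-K\sum_{\nu\ge L}e_\nu-KJ(\tau), \tag{2.9}$$
where $J(\tau)=\int_0^\infty e(s+\tau)/m(s)\,ds$.

**(2) There are arbitrarily large shifts with small $J(\tau)$.** The function $w=e/m$ is integrable. By (2.7),
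$$J(\tau)\le K\int_\tau^\infty w(t)\sqrt{\frac t{t-\tau}}\,dt.$$
For $t\ge\Lambda\ge1$,
$$\frac1\Lambda\int_\Lambda^{\min(t,2\Lambda)}\sqrt{\frac t{t-\tau}}\,d\tau\le8.$$
Indeed, the left side is at most $2t/\Lambda$ when $t\le4\Lambda$, and at most $\sqrt2$ otherwise. Tonelli's theorem yields
$$\frac1\Lambda\int_\Lambda^{2\Lambda}J(\tau)\,d\tau\le K\int_\Lambda^\infty w(t)\,dt\longrightarrow0.$$
Hence $\liminf_{\tau\to\infty}J(\tau)=0$.

**(3) Passage to the weak limits.** In (2.9), let $\tau\to\infty$ along a sequence on which $J(\tau)\to0$. Since $\tilde z(t)\rightharpoonup\tilde z^*$,
$$\liminf_\nu\langle z_\nu,\tilde z_\nu\rangle\ge\langle z_L,\tilde z^*\rangle-K\sum_{\nu\ge L}e_\nu.$$
As $L\to\infty$, the right side tends to $\langle z^*,\tilde z^*\rangle$. This is equivalent to (2.6), and proves (III).

### The proof of conclusion (IV)

Let $\{z_\nu\}$ be a steady run. Put $h_\nu=z_\nu-z^*$ and $\rho=\lim\|h_\nu\|$.

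For a symmetry $g$, the identity $Ag_0=g_0A$ and orthogonality give $g_0A^*=A^*g_0$. Conjugation by $g$ therefore permutes the operations (2.2), so $\{gz_\nu\}$ is also a steady run. By (2.6),
$$\liminf_\nu\langle h_\nu,g_0h_\nu\rangle\ge0\quad\text{for every symmetry }g. \tag{2.10}$$

**(1) A stability estimate.** Apply the computation leading to (2.3) to differences of points. It shows that two runs using the same orders and weights satisfy
$$1+\|z_\nu-\tilde z_\nu\|^2\le(1+\delta_L)(1+\|z_L-\tilde z_L\|^2),\qquad\nu\ge L. \tag{2.11}$$
Here $\delta_L\to0$ depends only on the data and on the norms of the additive errors.

**(2) The criterion for strong convergence.** Necessity is clear. For sufficiency, suppose $\rho>0$.

The elements of $\mathcal G$ commuting with all $S_i,T_i$ form a subgroup $\mathcal G_1$ of finite index. It is closed by continuity, and hence open. For $g\in\mathcal G_1$, estimate (2.11) applies to $z_\nu$ and $gz_\nu$, with $\delta_L$ independent of $g$.

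Choose $L$ large and then use the continuity of $g\mapsto gz_L$. This gives a neighborhood $\mathcal O\subset\mathcal G_1$ of the identity such that
$$\|gz_\nu-z_\nu\|\le\rho/2\qquad(g\in\mathcal O,\ \nu\ge L).$$
By weak lower semicontinuity, $\|gz^*-z^*\|\le\rho/2$ as well. Thus $\|g_0h_\nu-h_\nu\|\le\rho$, and
$$\liminf_\nu\langle h_\nu,g_0h_\nu\rangle\ge\rho^2/2\qquad(g\in\mathcal O).$$

The linear part of $P$ is the orthogonal projection $\int g_0\,dg$. The inner products above are uniformly bounded, so (2.10) and Fatou's lemma give
$$\liminf_\nu\|Pz_\nu-Pz^*\|^2=\liminf_\nu\int_{\mathcal G}\langle h_\nu,g_0h_\nu\rangle\,dg\ge\frac{\rho^2}2\int_{\mathcal O}dg>0.$$
Since $Pz_\nu\rightharpoonup Pz^*$, no subsequence of $\{Pz_\nu\}$ converges strongly. This proves the criterion, and case (a) follows at once.

**(3) Case (b).** Each $g^{-1}S_jg$ is one of the $S_i$. Hence
$$\sup_g\|gz_\nu-S_j^bgz_\nu\|\le\max_i\|z_\nu-S_i^bz_\nu\|.$$
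The point $Pz_\nu$ lies in the closed convex hull of $\mathcal Gz_\nu$, and these orbits are uniformly bounded. By (2.5) and Proposition 1.5(a), $\{Pz_\nu\}$ is almost fixed for $S_j$. It lies in $E$, so Proposition 1.5(c) supplies a strongly convergent subsequence.

**(4) Case (c).** Every operation now maps $E$ into itself. Let $\{w_\nu^L\}_{\nu\ge L}$ be the run of (2.1) restarted from $Pz_L$ at cycle $L$. Put $\sigma_\nu=\|z_\nu-Pz_\nu\|$. Pythagoras' theorem and (2.11) give
$$1+\|w_\nu^L-Pz_\nu\|^2+\sigma_\nu^2\le(1+\delta_L)(1+\sigma_L^2).$$
It follows first that $\sigma_\nu$ converges, and then that
$$\lim_{L\to\infty}\sup_{\nu\ge L}\|w_\nu^L-Pz_\nu\|=0.$$
Each $\{w_\nu^L\}$ converges strongly by hypothesis. Hence $\{Pz_\nu\}$ is a Cauchy sequence, and step (2) applies.

### The proof of conclusion (V)

Let $U$ be the semi-compact linear part of the symmetry. Semi-compactness implies that $\ker(I-U)$ is finite-dimensional and that $I-U$ is bounded below, by some $d>0$, on its orthogonal complement.

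For a fixed integer $r\ge1$, put
$$v_\nu=r^{-1/2}\sum_{i=0}^{r-1}U^ih_\nu.$$
Applying (2.10) to the powers of the symmetry gives $\liminf\|v_\nu\|\ge\rho$. Since $v_\nu\rightharpoonup0$, its component in $\ker(I-U)$ tends strongly to zero. Therefore
$$d\rho\le\liminf_\nu\|(I-U)v_\nu\|=r^{-1/2}\liminf_\nu\|h_\nu-U^rh_\nu\|\le2\rho\,r^{-1/2}.$$
Letting $r\to\infty$ gives $\rho=0$. Theorem 2.1 is proved. ∎

**Corollary 2.2.** Assume conditions 1–4 and $\sum(\alpha_n-\alpha)^2<\infty$. Then (2.1) converges strongly from every initial point in each of the following cases:

1. All the mappings are odd.
2. All the mappings are affine.
3. The problem has a symmetry of finite order whose fixed point set in $H_1$ is finite-dimensional.

*Proof.* The third case is an instance of (IV)(a). For the first two, use the point reflections about $0$, or about $p$ and $Ap$ for some $p\in\Gamma$. ∎

For example, let $U$ be orthogonal with $I+U+U^2=0$, and let $C$ be any closed convex set containing $0$. The cyclic projections onto $C$, $UC$ and $U^2C$ converge strongly, although no compactness or central symmetry is assumed of $C$.

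**Remark 2.3 (the hypotheses on the group).** Hundal [10] constructed a closed hyperplane and a closed convex cone in $\ell^2$ whose alternating projections converge weakly but not strongly. This is an instance of (2.1) with $N=1$, $A=I$, $\beta=\kappa=-1$ and $\alpha_n=\gamma=1$.

If an orthogonal group has an infinite-dimensional fixed subspace, place both sets inside it. Their projections commute with the group, and strong convergence fails. Thus a compact orthogonal group forces strong convergence, with constant admissible steps, for all problems that it preserves exactly when its fixed subspace is finite-dimensional.

Compactness cannot be omitted from (IV)(a). In $\ell^2(\mathbb Z;\ell^2)$, impose Hundal's constraints in every coordinate. The shifts are symmetries and fix only $0$, but an initial point supported in one coordinate reproduces his example.

**Remark 2.4 (the extra step-size condition cannot be omitted).** Take $N=1$, $A=I$, $\gamma=\frac12$, and an orthonormal basis $\{f_j\}_{j\ge L}$. Let $a_j$ alternate between $\frac14$ and $\frac34$. Define $\Omega_jf_j=f_{j+1}$ and $\Omega_jf_{j+1}=-f_j$, with $\Omega_j$ zero on the other basis vectors. Put
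$$c_j=\frac{\pi4^{-j-1}}{a_j-a_{j+1}},\qquad X=\sum_{j\ge L}c_j\Omega_j,\qquad Y=-2\sum_{j\ge L}a_{j+1}c_j\Omega_j.$$
The mappings $S_1=e^X$ and $T_1=e^Y$ are orthogonal, and so are odd and nonexpansive. Set $\alpha_n=a_{L+1}$ for $n<2^L$, and $\alpha_n=a_i$ for $2^i\le n<2^{i+1}$, $i\ge L$.

By Taylor's formula, a step in the $i$th block sends a unit vector $v\in\operatorname{span}\{f_i,f_{i+1}\}$ to
$$v+2^{i+1}(a_iX+Y/2)v+O(4^{-i})=\exp(\pi2^{-i-1}\Omega_i)v+O(4^{-i}).$$
The coefficients of $\Omega_{i\pm1}$ cancel, and the implied constants are absolute. Likewise, each step before $2^L$ moves $f_L$ by $O(4^{-L})$.

All steps are nonexpansive, so these errors at most add. Starting from $x_1=f_L$, we obtain $\|x_{2^i}-f_i\|=O(2^{-L})$ uniformly in $i\ge L$. For large $L$, the sequence does not converge strongly.

**Remark 2.5.** Conclusions (I) and (II) recover the conclusions of [5, Theorem 2.1] for the corrected iteration, with continuity in place of uniform Lipschitz continuity and no growth condition on $\phi$. Conclusions (III)–(V) extend the strong convergence criterion of [5] and the oddness principle of [12]. They are proved for the averaged powers in (2.1), and no such claim is made for (1.3). Step $n$ of (2.1) uses at most $3\lceil n/N\rceil$ evaluations of each of its two mappings, so its cost has the same order as that of (1.3).

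## References

1. Goebel, K, Kirk, WA: A fixed point theorem for asymptotically nonexpansive mappings. Proc Am Math Soc. **35**, 171–174 (1972)
2. Alber, YaI, Chidume, CE, Zegeye, H: Approximating fixed points of total asymptotically nonexpansive mappings. Fixed Point Theory Appl. **2006**, 10673 (2006)
3. Browder, FE, Petryshyn, WV: Construction of fixed points of nonlinear mappings in Hilbert space. J Math Anal Appl. **20**, 197–228 (1967)
4. Kim, TH, Xu, HK: Convergence of the modified Mann's iteration method for asymptotically strict pseudo-contractions. Nonlinear Anal. **68**, 2828–2836 (2008)
5. Yang, L, Chang, SS, Cho, YJ, Kim, JK: Multiple-set split feasibility problems for total asymptotically strict pseudocontractions mappings. Fixed Point Theory Appl. **2011**, 77 (2011)
6. Censor, Y, Elfving, T: A multiprojection algorithm using Bregman projections in a product space. Numer Algorithms. **8**, 221–239 (1994)
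7. Chang, SS, Wang, L, Tang, YK, Yang, L: The split common fixed point problem for total asymptotically strictly pseudocontractive mappings. J Appl Math. **2012**, 385638 (2012)
8. Deng, WQ: The split feasibility problems for countable families of asymptotically strict pseudocontractions. Abstr Appl Anal. **2013**, 817943 (2013)
9. Khan, AR, Abbas, M, Shehu, Y: A general convergence theorem for multiple-set split feasibility problem in Hilbert spaces. Carpathian J Math. **31**, 349–357 (2015)
10. Hundal, HS: An alternating projection that does not converge in norm. Nonlinear Anal. **57**, 35–61 (2004)
11. Wang, ZM, Su, Y: On the convergence of hybrid projection algorithms for total quasi-asymptotically pseudo-contractive mapping. J Inequal Appl. **2013**, 375 (2013)
12. Baillon, JB, Bruck, RE, Reich, S: On the asymptotic behavior of nonexpansive mappings and semigroups in Banach spaces. Houston J Math. **4**, 1–9 (1978)
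13. Bartz, S, Bauschke, HH, Gao, Y: Baillon–Bruck–Reich revisited: divergent-series parameters and strong convergence in the linear case. arXiv:2512.22817 (2025)
14. Shimizu, T, Takahashi, W: Strong convergence theorem for asymptotically nonexpansive mappings. Nonlinear Anal. **26**, 265–272 (1996)
15. Kobayashi, Y: Difference approximation of Cauchy problems for quasi-dissipative operators and generation of nonlinear semigroups. J Math Soc Japan. **27**, 640–665 (1975)
16. Sahu, DR, Xu, HK, Yao, JC: Asymptotically strict pseudocontractive mappings in the intermediate sense. Nonlinear Anal. **70**, 3502–3511 (2009)
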